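# A Convex Regularizer That Attains the Oracle Limit of ℓ₁ Robust PCA for Locally Smooth Images under Random Corruption

Claude

*Autonomous unpublished manuscript*

## Abstract

Regularizers that fuse low-rankness with local smoothness outperform the nuclear norm in robust PCA experiments, but their published recovery guarantees are no stronger. We determine how much any regularizer can achieve and construct a convex one that achieves it. The setting is exact recovery with an $\ell_1$ data term, under errors with random support, random signs and arbitrary magnitudes. The benchmark is an oracle that knows the spectral subspace and decodes each pixel by $\ell_1$ regression. We prove three results. (1) For every subspace and almost every coefficient matrix, no regularizer, convex or not, succeeds with high probability unless the oracle does. (2) A new norm, the *Switched Correlated Variation (SCV)*, matches the oracle for every subspace, up to a loss of $\varepsilon$ in the corruption rate, on spatially incoherent images of sufficiently small relative total variation. It knows neither the subspace nor the rank, and it allows sharp edges. For a random subspace of dimension proportional to the number $B$ of bands, with $e^{o(B)}$ pixels, this gives a sharp phase transition on the Donoho–Tanner curve. (3) In the same regime, if the coefficient images are white Gaussian noise, every convex regularizer invariant under spectral rotations fails strictly before that curve.

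## Introduction

Robust principal component analysis (RPCA) recovers a low-rank matrix $X_0\in\mathbb R^{n\times B}$ from $Y=X_0+S_0$, where $S_0$ contains gross errors. For hyperspectral images and videos, the $n$ rows are pixels and the $B$ columns are bands or frames. Many models for this task have the form

$$\min_X\ \mathcal R(X)+\lambda\|Y-X\|_1. \tag{1}$$

With the nuclear norm as $\mathcal R$, recovery is exact for $\mu$-incoherent matrices of rank $r\lesssim B/(\mu\log^2 n)$ (Candès et al. 2011; Ganesh et al. 2010).

Images are also locally smooth, and much work has gone into building this prior into $\mathcal R$. One approach adds a total variation (TV) penalty (He et al. 2015). The correlated total variation (CTV) instead merges both priors into one term,

$$\|X\|_{\rm CTV}=\|\nabla_1X\|_*+\|\nabla_2X\|_*, \tag{2}$$

where $\nabla_1,\nabla_2$ are spatial differences (Peng et al. 2022; Wang et al. 2023). Hu et al. (2026) observe that the representative coefficients $U$ in a factorization $X=UV^\top$ inherit the smoothness of $X$. Their RCCTV regularizer evaluates (2) on $U$, which is much faster and amounts to CTV with a rank constraint.

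These models have much larger empirical recovery regions than the nuclear norm. Yet the guarantees stated for them retain the same rank bound, as Peng et al. (2025) point out. This leads to our question: *How far can a regularizer extend exact recovery on locally smooth data, and can a convex one get that far?*

We show that the limit is set by an oracle that is given $V$ and finds the representative coefficients of each pixel by $\ell_1$ regression. To reach this limit without knowing $V$, we divide the image into $K$ blocks $X_b$ of $m$ pixels, let $C$ subtract the block mean, and define

$$\|X\|_{\rm SCV}:=\max_{0\preceq Q\preceq I}\Big\{\sqrt{KB}\,\big\|X(I-Q)^{1/2}\big\|_*+\sqrt m\sum_{b=1}^K\big\|CX_bQ^{1/2}\big\|_*\Big\}. \tag{3}$$

The $B\times B$ matrix $Q$ switches each spectral direction between a global low-rank penalty and a local smoothness penalty.

| Regularizer | Coefficient images | Result |
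|---|---|---|
| Nuclear norm (prior work) | incoherent | exact for $r\lesssim B/(\mu\log^2n)$ |
| CTV, RCCTV (as stated in prior work) | incoherent gradients | at most the same rank |
| SCV (Theorem 3a) | incoherent and smooth | exact if $\psi(\rho)<1-\delta$ |
| Any (Theorem 3b) | almost all | fails if $\psi(\rho)>1-\delta$ |
| Any convex, rotation-invariant (Theorem 4) | white Gaussian | fails if $\psi(\rho)>(1-\delta)(1-\frac2\pi\rho^2\delta)$ |

Table 1: Recovery by model (1). The last three rows assume a random spectral subspace, $r/B\to\delta$, $\log n=o(B)$, and random-sign errors of rate $\rho$. The Donoho–Tanner function $\psi$ is defined in (11).

Sharp thresholds are known for $\ell_1$ decoding with a given subspace (Candès and Tao 2005; Donoho and Tanner 2009), and for demixing when one component is randomly rotated in the whole matrix space (McCoy and Tropp 2014; Amelunxen et al. 2014). Zhan and Vaswani (2015) and Chiang, Hsieh, and Dhillon (2016) study RPCA when subspace information is supplied. Limits of convex regularization in other models appear in Oymak et al. (2015), Traonmilin, Gribonval, and Vaiter (2021), and Celentano and Montanari (2022). The norm (3) draws on blockwise nuclear norms (Ong and Lustig 2016) and on maxima of weighted nuclear norms (Foygel, Srebro, and Salakhutdinov 2012).

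Our contributions, all for model (1) with random error positions and signs, are:

- **Regularization Design**: We introduce SCV. Like RCCTV, it can be evaluated on the representative coefficients. It is also convex and needs no rank parameter.
- **Theoretical Analysis**: For every spectral subspace, we show that SCV matches the oracle on sufficiently smooth and incoherent images, and that no regularizer does better outside a null set of images. For random subspaces we locate the threshold, and show that convex rotation-invariant regularizers cannot reach it on white coefficient images.
- **Algorithm**: We obtain the same guarantees, up to constants, from one semidefinite program on a sample of blocks, followed by one regression with $r$ unknowns per pixel.

**Notations.** The image has $n=MN\ge2$ pixels. We write $X_0=U_0V^\top$, where $U_0\in\mathbb R^{n\times r}$ has rank $r$, $1\le r<B$, and $V^\top V=I$. The range of $V$ is $\mathcal V$, and $P_\perp=I-VV^\top$. The columns of $L$ are an orthonormal basis of the range of $U_0$. The blocks partition the pixels, so $n=Km$, and $C=I-\mathbf 1\mathbf 1^\top/m$. A subscript $p$ selects a row and a subscript $b$ selects a block of rows. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise, and $\|\cdot\|$ is the Euclidean or spectral norm.

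## Switched Correlated Variation Regularizer

This section presents the model, its guarantees and an algorithm. Proofs are in the supplementary material.

### SCV-RPCA Model

Put $\alpha=\sqrt{KB}$ and $\beta=\sqrt m$. For $Q\succeq0$ we have $\|ZQ^{1/2}\|_*=\max\{\langle W,Z\rangle:W^\top W\preceq Q\}$. Hence (3) is equivalent to

$$\|X\|_{\rm SCV}=\max\Big\{\alpha\langle A,X\rangle+\beta\sum_b\langle W_b,CX_b\rangle:\ A^\top A+W_b^\top W_b\preceq I\ \text{ for all }b\Big\}. \tag{4}$$

This shows that SCV is a norm. Multiplying feasible points by $V$ or $V^\top$ gives $\|UV^\top\|_{\rm SCV}=\|U\|_{\rm SCV}$, with the same weights $\alpha,\beta$. The SCV-RPCA model is

$$\min_X\ J(X):=\|X\|_{\rm SCV}+\lambda\|Y-X\|_1. \tag{5}$$

A regularizer must be strong in directions outside $\mathcal V$, so that it rejects the errors. It should be weak inside $\mathcal V$, because its gradient there biases the decoding of every pixel. The nuclear norm ties these two strengths together.

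SCV separates them. At a smooth image, the local term of (3) is small in every direction of $\mathcal V$, so a maximizing $Q$ nearly vanishes on $\mathcal V$. On $\mathcal V^\perp$ both terms vanish. There $Q$ remains free to apply the strong local penalty to any perturbation.

### Theorem Guarantee

**Assumption 1 (Random Corruption).** *The entries of $\xi=\operatorname{sgn}(S_0)$ are independent and equal $1,-1,0$ with probabilities $\rho/2,\rho/2,1-\rho$. The magnitudes of the errors are arbitrary and may depend on $\xi$ and $X_0$.*

We call such an array $\xi$ a *pattern of rate $\rho$*. At pixel $p$, the oracle solves

$$\min_{u\in\mathbb R^r}\|Y_p^\top-Vu\|_1. \tag{6}$$

Let $q_V(\rho)$ be the probability that the true coefficient vector is not a minimizer of (6). It depends only on $\mathcal V$ and $\rho$. The oracle succeeds at all pixels with probability $(1-q_V(\rho))^n$.

**Theorem 1 (Limit for every regularizer).** *Fix $V$ and any function $\mathcal R:\mathbb R^{n\times B}\to\mathbb R\cup\{+\infty\}$. For Lebesgue-almost every $U_0$, under Assumption 1,*

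$$\mathbb P\big(X_0\text{ is a local minimizer of (1), with finite value, for some }\lambda>0\big)\le\big(1-\tfrac12q_V(\rho)\big)^n .$$

The theorem covers nonconvex penalties, rank constraints, tensor norms and fixed learned priors. It allows $\mathcal R$ to depend on $V$, and $\lambda$ to be tuned after seeing the data. The null set is needed, since a regularizer can be tailored to one image. Exactly piecewise constant images also form a null set, but the bound applies almost surely once arbitrarily faint Gaussian texture is added to their coefficients.

**Assumption 2 (Block Size).** *$m\ge 2B\log n$ and $KB\ge12\,m\log n$.*

We define the spatial incoherence $\mu$, the local variation $\theta$ and the *roughness* $\eta$ by

$$\mu=\frac nr\max_p\|L_p\|^2,\qquad \theta=\max_{0\ne u\in\operatorname{range}U_0}\frac{\sum_b\|Cu_b\|}{\sqrt K\,\|u\|},\qquad \eta=\sqrt{\frac{\mu r}{m}}+\frac mB\,\theta. \tag{7}$$

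They depend only on the range of $U_0$, so no condition number enters. A mean-zero image on a square grid has Euclidean norm at most its anisotropic TV (Needell and Ward 2013). For square blocks this gives

$$\theta\le K^{-1/2}\max_{0\ne u\in\operatorname{range}U_0}\|u\|_{\rm TV}/\|u\|. \tag{8}$$

**Theorem 2 (SCV matches the oracle).** *Let $V$ be arbitrary and let $0<\varepsilon\le1-\rho$. Suppose that Assumptions 1 and 2 hold and that $\eta\le\varepsilon/(192B)$. Set $\lambda=1/(6\sqrt B)$. With probability at least $1-\frac{16}\varepsilon\big(n\,q_V(\rho+\varepsilon)+n^{-10}\big)$,*

$$J(X)-J(X_0)\ge\frac{\lambda\varepsilon}{32}\|X-X_0\|_1\quad\text{for all }X. \tag{9}$$

*In particular, $X_0$ is the unique solution of (5).*

Inequality (9) also handles mixed noise. Adding a matrix $D$ to $Y$ changes $J$ by at most $\lambda\|D\|_1$. Every solution then satisfies $\|\hat X-X_0\|_1\le64\|D\|_1/\varepsilon$.

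**Corollary 1 (Optimality).** *Fix $n$ and $V$. Suppose that at rate $\rho+\varepsilon$ some regularizer succeeds in the sense of Theorem 1, with probability at least $1-\zeta\ge1/2$, for a set of $U_0$ of positive measure. Then at rate $\rho$, SCV-RPCA recovers each image satisfying the hypotheses of Theorem 2 with probability at least $1-\frac{16}\varepsilon(3\zeta+n^{-10})$.*

The requirement $\eta\lesssim\varepsilon/B$ lets Theorem 2 cover every subspace. Theorem 3 relaxes it to $\eta=o(1/\sqrt{\log n})$ for a random subspace.

### Optimization Algorithm

Lagrange duality applied to (4) gives a variational form like that of Argyriou, Evgeniou, and Pontil (2008):

$$\|X\|_{\rm SCV}=\inf_{\Sigma_b\succ0}\frac12\Big[\operatorname{tr}\Sigma+\alpha^2\|X\Sigma^{-1/2}\|_F^2+\beta^2\sum_b\|CX_b\Sigma_b^{-1/2}\|_F^2\Big],\qquad\Sigma=\sum_b\Sigma_b. \tag{10}$$

By Schur complements, (5) is a semidefinite program. It need not be solved on the whole image. Following the $\ell_1$ filtering idea of Liu et al. (2014), we proceed in three steps.

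1. Draw $K'=\min\{K,\lceil50m^{3/2}\log n\rceil\}$ blocks uniformly without replacement.
2. Solve (5) on these $n'=K'm$ pixels, with $K'$ in place of $K$. Let $\hat V$ be an orthonormal basis of the row space of the solution.
3. Solve (6) with $\hat V$ at every pixel.

**Proposition 1.** *Suppose that these programs are solved exactly. Under the hypotheses of Theorem 2, with $8\eta$ in place of $\eta$, the output is $X_0$ with probability at least $1-\frac{32}\varepsilon\big(nq_V(\rho+\varepsilon)+(n')^{-10}\big)$. Under the hypotheses of Theorem 3(a) below, the output is $X_0$ with probability tending to one.*

Step 2 has size polynomial in $m$. Step 3 consists of $n$ independent regressions with $r$ unknowns.

## Phase Transition in Sparsity and Rank

Hu et al. (2026) compare regularizers through empirical phase diagrams. We compute the best possible diagram in the following *proportional regime*:

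- $B\to\infty$, $r/B\to\delta\in(0,1)$, $n\ge B$ and $\log n=o(B)$.
- Assumption 1 holds with a fixed $\rho\in(0,1)$.
- $V$ is uniformly distributed, and $U_0$, $V$ and $\xi$ are independent.

For a standard normal variable $g$, let

$$\psi(\rho)=\min_{t\ge0}\big\{\rho(1+t^2)+(1-\rho)\,\mathbb E(|g|-t)_+^2\big\}. \tag{11}$$

### Low-rank and Local-smooth Data

**Theorem 3 (Sharp threshold).** *Consider the proportional regime.*

*(a) Let $\psi(\rho)<1-\delta$. Suppose that Assumption 2 holds and that $U_0$ is deterministic with $\eta\sqrt{\log n}\to0$. Choose any $\lambda\to0$ with $\eta\sqrt{\log n}=o(\lambda)$. Then $X_0$ is the unique solution of (5) with probability tending to one.*

*(b) Let $\psi(\rho)>1-\delta$. With probability tending to one over $V$, every regularizer succeeds in the sense of Theorem 1 with probability at most $(3/4)^n$, for almost every $U_0$.*

For an example resembling the synthetic data of Hu et al. (2026), divide the image into $r$ regions of area $\asymp n/r$ and perimeter $O(\sqrt{n/r})$. Give the regions constant, linearly independent spectra. Then $\mu=O(1)$, and (8) gives $\theta=O(\sqrt{r/K})$. With $m\asymp B\log^2n$, the hypotheses on $U_0$ and the blocks in part (a) hold once $n\gg rB\log^7n$. Since $\eta$ is continuous in $U_0$, they also hold on an open set of textured images around this one.

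### Data without Local Smoothness

Call $\mathcal R$ *rotation-invariant* if $\mathcal R(XO)=\mathcal R(X)$ for every orthogonal $O\in\mathbb R^{B\times B}$. These are exactly the regularizers that can be evaluated on the representative coefficients alone. The nuclear norm, (2) and SCV are examples.

**Theorem 4 (A gap on white images).** *In the proportional regime, let $U_0$ have independent standard normal entries. Suppose that*

$$\psi(\rho)>(1-\delta)\big(1-\tfrac2\pi\rho^2\delta\big). \tag{12}$$

*For any deterministic sequence of finite convex rotation-invariant regularizers and weights $\lambda>0$, the probability that $X_0$ minimizes (1) tends to zero.*

For every $\delta$, condition (12) includes an interval of rates at which the oracle succeeds. Gaussian coefficients are spatially incoherent, so the hypothesis of Theorem 3(a) that they violate is smoothness. Smoothness therefore enlarges the recovery region of this whole class of regularizers.

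### Comparison with CTV and RCCTV

The gradient nuclear norm does not reach the oracle limit on images with edges. Consider $\|X\|_{\rm CTV}+2\lambda\|Y-X\|_1$ with periodic differences. RCCTV-RPCA minimizes it under a rank bound, with the recommended weight $\lambda=n^{-1/2}$.

**Proposition 2.** *Suppose that the rows of $X_0$ have norm at most one. Suppose that $\nabla_1X_0$ and $\nabla_2X_0$ have the same row space, and together have $s\ge1$ nonzero rows, each of norm at least $a$.*

*(a) If $16sB<a^2n$, then $X_0$ is not a local minimizer of RCCTV-RPCA with $\lambda=n^{-1/2}$, for any rank bound and any $S_0$.*

*(b) If some band contains more than $64sB/a^2$ errors, then $X_0$ does not minimize the unconstrained model for any $\lambda>0$.*

In the example above, $s=O(\sqrt{rn})$. For fixed $a$ and $\rho$, both numerical conditions hold with high probability once $n\gg rB^2$. The earlier guarantees do not cover such images, because sparse gradient maps are highly coherent.

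## Conclusion

For exact recovery with an $\ell_1$ data term and random-sign errors, sufficient local smoothness is worth as much as knowing the spectral subspace. SCV realizes this value by convex optimization on spatially incoherent images, and no regularizer obtains more outside a null set.

The results do not address adversarial errors or other data terms. The constants are not optimized, and we report no experiments. Whether SCV can be minimized as quickly as RCCTV in practice remains open.

## Supplementary Material

### A. Preliminaries

For a sign array $\xi$, define

$$\mathcal F(\xi)=\{F:\|F\|_\infty\le1,\ F_j=\xi_j\text{ whenever }\xi_j\ne0\},\qquad \Phi_\xi(H)=\min_{F\in\mathcal F(\xi)}\langle F,H\rangle=\sum_j\phi_{\xi_j}(H_j).$$

Here $j$ runs over all entries, $\phi_{\pm1}(t)=\pm t$ and $\phi_0(t)=-|t|$. Since $\mathcal F(\xi)$ is the subdifferential of $\|\cdot\|_1$ at $S_0$,

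$$\|S_0-H\|_1\ge\|S_0\|_1-\Phi_\xi(H), \tag{13}$$

with equality for small $H$. Thus the oracle succeeds at a pixel with pattern $\xi$ exactly when $\Phi_\xi\le0$ on $\mathcal V$. Equivalently, $\mathcal F(\xi)\cap\mathcal V^\perp\ne\emptyset$.

Besides standard scalar, Gaussian and spherical concentration, we use the following results.

**(F1)** (Tropp 2012.) Let $Z_k$ be independent positive semidefinite $B\times B$ matrices with $\|Z_k\|\le d$ and $\|\sum_k\mathbb EZ_k\|\le\nu$. Then $\mathbb P(\|\sum_kZ_k\|\ge9\nu)\le Be^{-10\nu/d}$.

**(F2)** (Amelunxen et al. 2014, Theorem I.) For a closed convex cone $\mathcal C\subset\mathbb R^d$, let $\operatorname{sd}\mathcal C=\mathbb E\|\operatorname{Proj}_{\mathcal C}g\|^2$, where $g$ is standard Gaussian. Let $t>0$. A uniform subspace of codimension $k$ meets $\mathcal C\setminus\{0\}$ with probability at most $4e^{-t^2/(8d)}$ if $k\ge\operatorname{sd}\mathcal C+t$, and at least $1-4e^{-t^2/(8d)}$ if $k\le\operatorname{sd}\mathcal C-t$.

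**(F3)** (Amelunxen et al. 2014, Section 4.3, with polarity.) If $\xi\in\{0,\pm1\}^B$ has $s\ge1$ nonzero entries, the cone $\mathcal C(\xi)$ generated by $\mathcal F(\xi)$ satisfies $|\operatorname{sd}\mathcal C(\xi)/B-1+\psi(s/B)|\le2/\sqrt{sB}$.

**(F4)** (Kashin 1977; Szarek 1978.) If $r/B\to\delta<1$, there is $\gamma=\gamma(\delta)\in(0,1]$ such that, with probability tending to one, a uniform $r$-dimensional subspace satisfies

$$\|v\|_1\ge\gamma\sqrt B\,\|v\|\quad\text{for all }v\in\mathcal V. \tag{14}$$

The function $\psi$ is concave, hence continuous on $(0,1)$.

### B. Proof of Theorem 1

We first reduce to a differentiable function, as in the proof of Stepanov's theorem (Federer 1969). Put $\varphi(U)=\mathcal R(UV^\top)$. Let $E_k$ be the set of $U$ with $\varphi(U)<\infty$ and

$$\varphi(U')\ge\varphi(U)-k\|U'-U\|_F\quad\text{whenever }\|U'-U\|_F\le1/k.$$

The data term is Lipschitz, so success is impossible unless $U_0\in\bigcup_kE_k$.

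Split each $E_k$ into countably many pieces of diameter at most $1/k$. On a piece $E$, the function $\varphi$ is $k$-Lipschitz, so it has a Lipschitz extension $\tilde\varphi$ to the whole space. Discard the points where $\tilde\varphi$ is not differentiable, and the points of $\bar E$ that are not density points of $\bar E$. By the theorems of Rademacher and Lebesgue, the union of all discarded sets is null.

Let $U_0\in E$ be a remaining point and let $G=\nabla\tilde\varphi(U_0)$, a deterministic matrix. By density, for each direction $Z$ there are points $U_0+tZ+o(t)$ in $E$ as $t\downarrow0$. Along these points the objective changes by

$$t\big[\langle G,Z\rangle-\lambda\Phi_\xi(ZV^\top)\big]+o(t).$$

Success therefore requires every pixel pattern $\xi_p$ to be *admissible*, meaning that for some $\lambda>0$,

$$\lambda\Phi_{\xi_p}(Vz)\le G_pz\quad\text{for all }z\in\mathbb R^r.$$

Suppose that $\xi_p$ and $-\xi_p$ are both admissible, with weights $\lambda$ and $\lambda'$. Since $\Phi_{\xi_p}(v)=\Phi_{-\xi_p}(-v)$,

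$$\Phi_{\xi_p}(Vz)\le\min\{G_pz/\lambda,\ -G_pz/\lambda'\}\le0.$$

So the oracle succeeds on both patterns. Every pair $\pm\xi_p$ on which it fails thus contains an inadmissible pattern. Each pixel is inadmissible with probability at least $q_V(\rho)/2$, independently of the others. ∎

### C. Subgradients of SCV

Let $\Pi_b$ be the orthogonal projector onto the span of $\mathbf 1$ and the columns of $(U_0)_b$, and let $\Pi=\operatorname{diag}(\Pi_b)$. Then $\operatorname{tr}\Pi_b\le r+1\le B$ and $\Pi L=L$. Define the seminorm

$$\mathcal N_0(H)=\frac1{\sqrt2}\Big(\alpha\|(I-LL^\top)HP_\perp\|_*+\beta\sum_b\|(I-\Pi_b)H_bP_\perp\|_*\Big).$$

**Lemma 1.** *There is $G\in\mathbb R^{n\times r}$, depending on $U_0$ but not on $V$, such that $\max_p\|G_p\|\le\eta\sqrt B$ and*

$$\|X_0+H\|_{\rm SCV}\ge\|X_0\|_{\rm SCV}+\langle GV^\top,H\rangle+\mathcal N_0(H)\quad\text{for all }H. \tag{15}$$

*Proof.* Let $(A,W_b)$ solve (4) for the matrix $U_0$, and put $Q=I-A^\top A$. The problem is convex and strictly feasible. Hence there are multipliers $\Sigma_b\succeq0$, with sum $\Sigma$, such that

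$$\alpha U_0=A\Sigma,\qquad\beta C(U_0)_b=W_b\Sigma_b,\qquad(Q-W_b^\top W_b)\Sigma_b=0.$$

The first identity shows that $\Sigma$ is invertible and that $A=LL^\top A$. The other two give $\|Q^{1/2}\Sigma_bz\|=\beta\|C(U_0)_bz\|$ for all $z$. By the triangle inequality and $\|A\|\le1$,

$$\|Q^{1/2}\Sigma z\|\le\beta\sqrt K\,\theta\,\|U_0z\|\le\frac{\beta\sqrt K\,\theta}\alpha\|\Sigma z\|.$$

It follows that $\|W_b\|\le\|Q^{1/2}\|\le\theta\sqrt{m/B}$.

The matrix $C\Pi_b$ is an orthogonal projector that fixes $C(U_0)_b$. Replacing $W_b$ by $C\Pi_bW_b$ therefore preserves feasibility, optimality and the last bound. After this replacement, stack the $W_b$ into $W$ and set $G=\alpha A+\beta W$. Then

$$\|G_p\|\le\alpha\sqrt{\mu r/n}+\beta\theta\sqrt{m/B}=\eta\sqrt B.$$

Given $H$, let $A'$ and $W_b'$ be $2^{-1/2}$ times the polar factors, from compact SVDs, of $(I-LL^\top)HP_\perp$ and $(I-\Pi_b)H_bP_\perp$. Their rows lie in $\mathcal V^\perp$. Also $A^\top A'=0$, $W_b^\top W_b'=0$ and $CW_b'=W_b'$.

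For the point $(AV^\top+A',\,W_bV^\top+W_b')$, the left side of the constraint in (4) is at most $VV^\top+P_\perp=I$. This point is thus feasible. Its objective value at $X_0+H$ is the right side of (15). ∎

### D. A Margin from a Higher Corruption Rate

The next lemma is proved one coordinate at a time, like the contraction principle (Ledoux and Talagrand 1991).

**Lemma 2.** *Let $\xi,\xi'$ be patterns of the same shape, with rates $\rho$ and $\rho+\varepsilon\le1$. Let $\mathcal N$ be a fixed seminorm on a subspace $\mathcal S$. Suppose that $\Phi_{\xi'}\le\mathcal N+\frac\varepsilon8\|\cdot\|_1$ on $\mathcal S$ with probability at least $1-\zeta$. Then, with probability at least $1-16\zeta/\varepsilon$,*

$$\Phi_\xi+\tfrac\varepsilon{16}\|\cdot\|_1\le\tfrac43\mathcal N\quad\text{on }\mathcal S.$$

*Proof.* We claim that for every continuous function $\Gamma$ on a compact set of arrays $H$,

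$$\mathbb E\max_H\Big[\Gamma(H)+\big(1-\tfrac\varepsilon4\big)\Phi_\xi(H)+\tfrac\varepsilon4\|H\|_1\Big]\le\mathbb E\max_H\big[\Gamma(H)+\Phi_{\xi'}(H)\big]. \tag{16}$$

It suffices to replace the term of one coordinate, conditioning on the other coordinates and absorbing their terms into $\Gamma$. So let $\xi,\xi'$ be scalars. Choose a maximizer $H^i$ on the left for each value $i$ of $\xi$, and let $t_i$ be its entry in this coordinate.

Under any coupling of $\xi$ and $\xi'$, we may use $H^\xi$ as a candidate on the right. It is therefore enough to find a coupling with

$$\mathbb E\phi_{\xi'}(t_\xi)\ge\mathbb E\big[(1-\tfrac\varepsilon4)\phi_\xi(t_\xi)+\tfrac\varepsilon4|t_\xi|\big]. \tag{17}$$

Write $(t_1,t_{-1},t_0)=(x,y,z)$. The maximum of the left side over couplings is unchanged by swapping $x$ and $y$, or by negating all three numbers. The right side does not decrease if we swap to make $x\ge y$. It is unchanged under $(x,y,z)\mapsto(-y,-x,-z)$. We may thus assume $x\ge|y|$.

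With $a=\rho(x-y)/2$, the right side of (17) then equals

$$a+\tfrac{\rho\varepsilon}4y_+-(1-\tfrac\varepsilon2)(1-\rho)|z|.$$

Let $w=\rho\varepsilon/4$ if $y>0$, and $w=0$ otherwise. Use the following joint law.

| | $\xi'=1$ | $\xi'=-1$ | $\xi'=0$ |
|---|---|---|---|
| $\xi=1$ | $\rho/2$ | $0$ | $0$ |
| $\xi=-1$ | $w$ | $\rho/2-w$ | $0$ |
| $\xi=0$ | $\varepsilon/2-w$ | $\varepsilon/2+w$ | $1-\rho-\varepsilon$ |

The left side of (17) is

$$a+2w(y-z)-(1-\rho-\varepsilon)|z|\ \ge\ a+\tfrac{\rho\varepsilon}2y_+-(1-\rho-\tfrac\varepsilon2)|z|.$$

This proves (17), and hence (16).

Apply (16) on the unit $\ell_1$ ball of $\mathcal S$, with $\Gamma=-\mathcal N-\frac\varepsilon8\|\cdot\|_1$. The maximum on the right is zero with probability at least $1-\zeta$ and never exceeds one. The maximum on the left is nonnegative. By Markov's inequality, it is below $\varepsilon/16$ except with probability $16\zeta/\varepsilon$. Homogeneity then gives $(1-\frac\varepsilon4)\Phi_\xi+\frac\varepsilon{16}\|\cdot\|_1\le\mathcal N$. Divide by $1-\varepsilon/4\in[3/4,1]$. ∎

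### E. Proofs of Theorem 2 and Corollary 1

For $\tau\ge1$, a *$(\rho,q,\tau)$-certificate* is a random vector $f\in\mathcal V^\perp\cap[-1,1]^B$, defined jointly with a pixel pattern $\xi$ of rate $\rho$, such that

$$\mathbb Ef=0,\qquad\mathbb Eff^\top\preceq\tau^2I,\qquad\mathbb P\big(f\notin\mathcal F(\xi)\big)\le q.$$

**Lemma 3.** *Suppose that Assumptions 1 and 2 hold, that $\eta\le\varepsilon/12$, and that a $(\rho+\varepsilon,q,\tau)$-certificate exists. Let $G$ be as in Lemma 1. If*

$$32\|GV^\top\|_\infty/\varepsilon\le\lambda\le1/(6\tau),$$

*then (9) holds with probability at least $1-\frac{16}\varepsilon(nq+n^{-10})$.*

*Proof.* Stack $n$ independent copies of the certificate and its pattern into matrices $F$ and $\xi'$. Then $F=FP_\perp$, and $F\in\mathcal F(\xi')$ except with probability $nq$. We need three estimates.

First, the rows of $F$ have squared norm at most $B$. By (F1), $\|F_b\|\le3\tau\beta$ for all $b$, except with probability $KBe^{-10m/B}\le n^{-19}$.

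Second, the rows are independent and centered, so $\mathbb EF_b^\top\Pi_bF_b=(\operatorname{tr}\Pi_b)\,\mathbb Eff^\top\preceq B\tau^2I$. Apply (F1) to the matrices $F_b^\top\Pi_bF_b\,1\{\|F_b\|\le3\tau\beta\}$, with $d=9\tau^2m$ and $\nu=KB\tau^2$. Together with the first estimate, this gives $\|\Pi F\|\le3\tau\alpha$. The additional failure probability is at most $Be^{-10KB/(9m)}\le n^{-12}$.

Third, the rows of $LL^\top$ have squared norm at most $\mu r/n\le\varepsilon^2/(144K)$. By Hoeffding's inequality, $\|LL^\top F\|_\infty\le\varepsilon/8$ except with probability $2nBe^{-K}$. This is at most $2n^{-22}$, because Assumption 2 gives $K\ge24\log n$.

Now decompose

$$F=LL^\top F+(I-LL^\top)\Pi F+(I-\Pi)F.$$

With probability at least $1-nq-n^{-10}$, the three estimates give

$$\Phi_{\xi'}(H)\le\langle F,H\rangle\le\tfrac\varepsilon8\|H\|_1+3\sqrt2\,\tau\mathcal N_0(H)\quad\text{for all }H.$$

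By Lemma 2, $\Phi_\xi(H)+\frac\varepsilon{16}\|H\|_1\le6\tau\mathcal N_0(H)$ for all $H$, with the stated probability. Combining this with (13) and (15),

$$J(X_0+H)-J(X_0)\ge(1-6\tau\lambda)\mathcal N_0(H)+\Big(\frac{\lambda\varepsilon}{16}-\|GV^\top\|_\infty\Big)\|H\|_1\ge\frac{\lambda\varepsilon}{32}\|H\|_1.\qquad∎$$

*Proof of Theorem 2.* For a pixel pattern $\xi'$ of rate $\rho+\varepsilon$, let $f$ be the point of least norm in $\mathcal F(\xi')\cap\mathcal V^\perp$, or zero if this set is empty. It is an odd function of $\xi'$, and $\|f\|^2\le B$. So it is a $(\rho+\varepsilon,q_V(\rho+\varepsilon),\sqrt B)$-certificate. Also

$$\|GV^\top\|_\infty\le\eta\sqrt B\le\lambda\varepsilon/32,$$

and Lemma 3 applies. ∎

*Proof of Corollary 1.* Theorem 1 gives $1-\zeta\le\exp(-nq_V(\rho+\varepsilon)/2)$. As $\zeta\le1/2$, this implies $nq_V(\rho+\varepsilon)\le3\zeta$. Apply Theorem 2. ∎

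### F. Proof of Theorem 3

For subspaces satisfying (14), we can replace $\tau=\sqrt B$ by a constant.

**Lemma 4.** *Suppose that (14) holds, $\rho>0$ and $\rho+2\varepsilon\le1$. Then there is a $(\rho,\,16q_V(\rho+2\varepsilon)/\varepsilon,\,\tau)$-certificate, with $\tau$ depending only on $\varepsilon$ and $\gamma$.*

*Proof.* We construct $f$ as a Lipschitz function of a standard Gaussian vector $g\in\mathbb R^B$. Choose $t'<t$ with $\mathbb P(|g_1|>t)=\rho$ and $\mathbb P(|g_1|>t')=\rho+\varepsilon$. Then $t-t'\ge\varepsilon$. Put

$$\xi_j=\operatorname{sgn}(g_j)1_{\{|g_j|>t\}},\qquad\xi'_j=\operatorname{sgn}(g_j)1_{\{|g_j|>t'\}},\qquad h_j=\operatorname{sgn}(g_j)\min\Big\{1,\frac{(|g_j|-t')_+}{t-t'}\Big\}.$$

Let $\kappa=\varepsilon/16$, and let $\mathcal G$ be the set of $g$ for which $\Phi_{\xi'}\le-\kappa\|\cdot\|_1$ on $\mathcal V$. This set is symmetric. By Lemma 2 with $\mathcal N=0$, its complement has probability at most $16q_V(\rho+2\varepsilon)/\varepsilon$.

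Let $T=\{j:\xi_j'=0\}$. For $g\in\mathcal G$, adding the inequalities for $v$ and $-v$ gives

$$\|v_T\|_1\ge\kappa\|v\|_1\ge\kappa\gamma\sqrt B\,\|v\|\quad\text{for all }v\in\mathcal V. \tag{18}$$

*Construction.* For $g\in\mathcal G$, minimize over $x\in\mathcal V$ the function

$$\Psi(x)=\sum_j\Big[h_jx_j+(1-|h_j|)\big(|x_j|-\log(1+|x_j|)\big)\Big].$$

Since $\log(1+s)\le\sqrt s$ for $s\ge0$,

$$\Psi(x)\ge-\Phi_{\xi'}(-x)-\sum_j\sqrt{|x_j|}\ge\kappa\|x\|_1-\sqrt{B\|x\|_1}.$$

So a minimizer exists. As $\Psi(0)=0$, it satisfies $\|x\|_1\le B/\kappa^2$, and hence $\|x\|\le\sqrt B/(\gamma\kappa^2)$. With $\chi(s)=s/(1+|s|)$, define

$$f_j=h_j+(1-|h_j|)\chi(x_j).$$

Stationarity gives $f\perp\mathcal V$, and the formula gives $f\in\mathcal F(\xi)$. Set $f=0$ outside $\mathcal G$.

*Lipschitz bound.* Take $g,\tilde g\in\mathcal G$ with minimizers $x,\tilde x$, and put $v=x-\tilde x$. Then

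$$f_j-\tilde f_j=(1-|h_j|)\big(\chi(x_j)-\chi(\tilde x_j)\big)+e_j,\qquad\|e\|\le2\|h-\tilde h\|\le2\|g-\tilde g\|/\varepsilon.$$

Let $d_j=(1+|x_j|)(1+|\tilde x_j|)$. Direct calculation gives $(\chi(x_j)-\chi(\tilde x_j))v_j\ge v_j^2/d_j$. Since $\langle f-\tilde f,v\rangle=0$ and $h$ vanishes on $T$, we obtain

$$\sum_{j\in T}v_j^2/d_j\le\|e\|\,\|v\|.$$

Also $\sum_jd_j\le(\sqrt B+\|x\|)(\sqrt B+\|\tilde x\|)\le4B/(\gamma^2\kappa^4)$. By (18) and Cauchy–Schwarz,

$$\kappa^2\gamma^2B\|v\|^2\le\|v_T\|_1^2\le\frac{4B}{\gamma^2\kappa^4}\|e\|\,\|v\|.$$

Therefore $\|f-\tilde f\|\le\|v\|+\|e\|\le\tau\|g-\tilde g\|$, where $\tau=10/(\varepsilon\gamma^4\kappa^6)$. Taking $g=\tilde g$ shows that the minimizer is unique. By symmetry, $f$ is then an odd function of $g$, so $\mathbb Ef=0$.

*Covariance.* For a unit vector $z$, extend $\langle f,z\rangle$ from $\mathcal G$ to a $\tau$-Lipschitz function on $\mathbb R^B$. Its odd part is still such an extension and has mean zero. The Gaussian Poincaré inequality gives $\mathbb E\langle f,z\rangle^2\le\tau^2$. ∎

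*Proof of Theorem 3.* For $\xi\ne0$, the oracle succeeds exactly when $\mathcal V^\perp$ meets $\mathcal C(\xi)\setminus\{0\}$. Fix a rate $\rho'\in(0,1)$. By (F2), (F3) and concentration of the number of errors, there is $c>0$ such that, for large $B$,

$$\mathbb E_Vq_V(\rho')\le e^{-cB}\ \text{ if }\psi(\rho')<1-\delta,\qquad\mathbb E_Vq_V(\rho')\ge1-e^{-cB}\ \text{ if }\psi(\rho')>1-\delta.$$

In case (b), $q_V(\rho)\ge1/2$ with probability tending to one, and Theorem 1 applies.

In case (a), fix $\varepsilon>0$ with $\rho+3\varepsilon<1$ and $\psi<1-\delta$ on $[\rho,\rho+3\varepsilon]$. With probability tending to one, $V$ has three properties:

1. It satisfies (14), by (F4).
2. It satisfies $q_V(\rho+3\varepsilon)\le e^{-cB/2}$, by Markov's inequality.
3. It satisfies $\|GV^\top\|_\infty\le\eta\sqrt{6\log n}$.

For the third, recall that $G$ does not depend on $V$. Each entry of $GV^\top$ is $\|G_p\|$ times a coordinate of a uniform unit vector. Such a coordinate exceeds $\sqrt{6\log n/B}$ in absolute value with probability at most $2n^{-3}$, and there are at most $n^2$ entries.

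For such $V$, Lemma 4 gives a certificate at rate $\rho+\varepsilon$, with constant $\tau$ and $nq\to0$. The hypotheses of Lemma 3 hold for large $B$, which proves (a). ∎

### G. Proof of Theorem 4

Put $a=(1-\psi(\rho)-\delta)_+$, so that $a<1-\delta$. The next lemma limits the gradient that a single pixel can withstand.

**Lemma 5.** *In the proportional regime, fix $s>a/(1-\delta)$. There is $c>0$ such that the following holds for large $B$ and each fixed unit vector $w\in\mathbb R^r$. With probability at least $1-e^{-cB}$, every $f\in\mathcal F(\xi_p)$ with $V^\top f\in\mathbb R_+w$ satisfies $\|V^\top f\|^2\le sB$.*

*Proof.* Let $v=Vw$, $\mathcal E=\mathcal V^\perp\oplus\mathbb Rv$ and $\mathcal C=\mathcal C(\xi_p)$. The subspace $\mathcal E$ is uniform of codimension $r-1$. Given $\mathcal E$ and $\mathcal C$, the vector $v$ is uniform on the unit sphere of $\mathcal E$. Any $f$ as in the statement lies in $\mathcal C\cap\mathcal E$, so

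$$\|V^\top f\|=\langle f,v\rangle\le\sqrt B\,\|\operatorname{Proj}_{\mathcal C\cap\mathcal E}v\|.$$

Choose $t>0$ with $a+3t<1-\delta$ and $a+5t<s(1-\delta-t)$. Let $k=\lceil(a+3t)B\rceil$, and let $\mathcal E'$ be a uniform subspace of codimension $k$ in $\mathcal E$. Then $\mathcal E'$ is uniform in $\mathbb R^B$, with codimension at least $(1-\psi(\rho)+2t)B$. By (F2) and (F3), it meets $\mathcal C\setminus\{0\}$ with exponentially small probability.

On the other hand, suppose that $\operatorname{sd}(\mathcal C\cap\mathcal E)\ge k+tB$. Then (F2), applied inside $\mathcal E$, shows that they meet with conditional probability at least $1/2$. Hence $\operatorname{sd}(\mathcal C\cap\mathcal E)<k+tB$ except with exponentially small probability.

Write $v=g/\|g\|$ with $g$ standard Gaussian in $\mathcal E$. Gaussian concentration gives

$$\|\operatorname{Proj}_{\mathcal C\cap\mathcal E}g\|^2\le(a+5t)B,\qquad\|g\|^2\ge(1-\delta-t)B,$$

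again with exponentially small failure probability. The ratio is less than $s$. ∎

*Proof of Theorem 4.* Rescale so that $\lambda=1$. Success means that there is $F\in\mathcal F(\xi)\cap\partial\mathcal R(X_0)$. Let

$$\bar{\mathcal R}(X)=\inf_{X'}\big\{\mathcal R(X')+\sqrt{nB}\,\|X-X'\|_F\big\}.$$

Since $\|F\|_F\le\sqrt{nB}$, success implies that $\bar{\mathcal R}$ is finite and $F\in\partial\bar{\mathcal R}(X_0)$. Replacing $\mathcal R$ by $\bar{\mathcal R}$, we may therefore assume that $\mathcal R$ is convex, rotation-invariant and $\sqrt{nB}$-Lipschitz.

The function $\varphi(U)=\mathcal R(UV^\top)$ does not depend on $V$. It is almost surely differentiable at $U_0$, and $G=\nabla\varphi(U_0)$ is independent of $(V,\xi)$. On success, $FV=G$.

By (12), we can choose $s$ with $a/(1-\delta)<s<\frac2\pi\rho^2\delta$. Apply Lemma 5 to the direction of each nonzero row of $G$, and take a union bound over the $e^{o(B)}$ pixels. Outside an event of vanishing probability, success implies

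$$\langle F,X_0\rangle=\langle G,U_0\rangle\le\sqrt{snB}\,\|U_0\|_F=\big(\sqrt{s\delta}+o(1)\big)nB.$$

Let $\Xi$ be the first $r$ columns of $\xi$, and put $X'=\sqrt{2/\pi}\,[\,\Xi\ \ 0\,]$. Since $F$ agrees with $\xi$ on the support of $\xi$,

$$\langle F,X'\rangle=\sqrt{2/\pi}\,\|\Xi\|_1=\big(\sqrt{2/\pi}\,\rho\delta+o(1)\big)nB$$

with probability tending to one. Our choice of $s$ gives $\sqrt{2/\pi}\,\rho\delta>\sqrt{s\delta}$. By the subgradient inequality, outside an event of vanishing probability, success implies

$$\mathcal R(X')-\mathcal R(X_0)\ge c\,nB \tag{19}$$

for a constant $c>0$.

It remains to show that (19) is unlikely. Realize $\Xi$ as the signs of a standard Gaussian matrix $Z\in\mathbb R^{n\times r}$, multiplied entrywise by an independent Bernoulli mask. Then $\mathbb E[Z\mid\Xi]=\sqrt{2/\pi}\,\Xi$. Jensen's inequality gives $\mathcal R(X')\le\mathbb E[\varphi(Z)\mid\Xi]$.

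This upper bound has the same mean as $\mathcal R(X_0)=\varphi(U_0)$. Both have variance at most $nB$, by the Gaussian Poincaré inequality. By Chebyshev's inequality, (19) has probability $O(1/(nB))$. ∎

### H. Proofs of the Propositions

*Proof of Proposition 1.* We first show that, with probability at least $1-n^{-10}$, the sampled image has rank $r$ and roughness at most $8\eta$. We may assume $K'<K$ and $\eta\le1$.

The matrices $L_b^\top L_b$ sum to $I$ and have norm at most $\mu r/K\le m/K$. The matrix Chernoff bound for sampling without replacement (Tropp 2011) shows that their sum over the sample is at least $\frac{K'}{2K}I$, except with probability $re^{-K'/(8m)}$. On this event the sample has rank $r$ and incoherence at most $2\mu$.

Put $t=B\eta/m\ge\theta$. For a unit vector $z$, the numbers $\sqrt K\|CL_bz\|$ lie in $[0,\sqrt{\mu r}]$ and have average at most $t$. By the scalar Chernoff bound, which holds without replacement (Hoeffding 1963), their sample average exceeds $2t$ with probability at most

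$$\exp\big(-K't/(3\sqrt{\mu r})\big)\le n^{-16B}.$$

The sample average is a seminorm in $z$. A union bound over a $\frac12$-net of size $5^r$ therefore bounds it by $4t$ on the whole sphere. So the sample has local variation at most $4\sqrt2\,t$ and roughness at most $5\sqrt2\,\eta<8\eta$.

The sample also satisfies Assumption 2 and is chosen independently of $V$ and $\xi$. Theorem 2, or Theorem 3(a), shows that step 2 returns $\mathcal V$.

By Lemma 2 with $\mathcal S=\mathcal V$ and $\mathcal N=0$, each regression in step 3 has the true coefficients as its unique solution, except with probability $16q_V(\rho+\varepsilon)/\varepsilon$. Adding the failure probabilities proves the first claim. The second follows because $n\,\mathbb E_Vq_V(\rho+\varepsilon)\to0$ for the $\varepsilon$ chosen in the proof of Theorem 3(a). ∎

*Proof of Proposition 2.* Let $P$ be the projector onto the common row space of the two gradient maps. At most $2s$ pixels are endpoints of a nonzero difference. Put $H_p=-(X_0)_pP$ at these pixels and $H_p=0$ elsewhere. Then $\|H\|_1\le2s\sqrt B$, and $X_0+tH$ has rank at most $r$.

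In coordinates on the range of $P$, each $\nabla_iX_0$ has full column rank. The nuclear norm is differentiable there, and its gradient is the polar factor. This factor is supported on the nonzero rows of $\nabla_iX_0$, where $\nabla_iH=-\nabla_iX_0$. Hence

$$\frac{d}{dt}\|X_0+tH\|_{\rm CTV}\Big|_{t=0}=-\|X_0\|_{\rm CTV}\le-a\sqrt s.$$

The data term grows at rate at most $4\lambda s\sqrt B$. Local minimality thus requires $\lambda\ge a/(4\sqrt{sB})$, which proves (a).

Now suppose that one band contains $k$ errors. Let $H$ equal $\xi$ in that column and vanish elsewhere. Along $H$, the data term decreases at rate $2\lambda k$. Since $\|\nabla_i\|\le2$, the regularizer grows at rate at most $4\sqrt k$. Minimality in the unconstrained model therefore also requires $\lambda\le2/\sqrt k$. The two requirements are incompatible when $k>64sB/a^2$. ∎
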